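# Optimal Importance Sampling for Global Maximization of Shallow Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the maximum of a Leaky ReLU network can be estimated from $n$ evaluations. The network has one hidden layer, arbitrary biases, a known width bound $W\ge3$ and a known Lipschitz bound. On a convex polytope in $\mathbb R^d$, uniform inputs leave every estimator with a worst-case root-mean-square error of order at least $n^{-1/d}$. We construct a fixed input distribution under which a refitted network attains the order $1/n$ in every dimension. No adaptive method does better. On a polytope with $V$ vertices, a second distribution gives the bound $\mathrm{poly}(d,W)\,V\log n/n$, and the factor $V$ is necessary on the cube. On every convex body with $d\ge4$, the order $n^{-2/(d-1)}$ is attainable, and it is optimal on the ball. With bounded noise on a polytope, the optimal order for independent, identically distributed inputs is $(\log n/n)^{1/3}$. All results count evaluations, not running time.

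**Keywords:** Global optimization; neural network; importance sampling; minimax rate; convex body.

**MSC codes:** 90C26, 68T07, 65C05, 62C20, 52A20.

## 1 Introduction

Neural networks often serve as surrogates for functions that are costly to compute, and the surrogate then has to be maximized. Li and Abbas-Turki (2023) evaluate a network $G$ at $n$ independent uniform points of a polytope $D\subset\mathbb R^d$ and report the largest output. For Leaky ReLU networks they bound the mean-square error by $O(n^{-2/\alpha})$, where $\alpha\le d$ depends on $G$. Their Example 2.2 shows that a shallow network can already have $\alpha=d$. They name importance sampling as a possible enhancement. Our purpose is to find out how much it, or any other way of placing the inputs, can gain.

With two hidden layers there is no gain in the worst-case order. Such networks contain small bumps that can be hidden anywhere. Berner et al. (2023) use these bumps to prove an $n^{-1/d}$ lower bound for uniform recovery, which matches the upper bound for all Lipschitz functions. Their lower bound does not cover one hidden layer. For one hidden layer with arbitrary biases, Chen et al. (2021) give a polynomial-time query algorithm, but its Gaussian mean-square guarantee does not by itself control the maximum over $D$. Dong et al. (2021) show that maximizing a single neuron on a ball takes exponentially many evaluations in $d$. For bounded-width networks with one hidden layer and arbitrary biases, we know of no earlier worst-case upper bound better than $n^{-1/d}$.

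We shall show that, for these networks on a polytope, the optimal mean-square error has order $n^{-2}$ in every dimension. The best case $\alpha=1$ of Li and Abbas-Turki thus becomes a guarantee over the whole class. The method draws independent inputs from a distribution concentrated near the faces of $D$, fits a network to the outputs, and maximizes the fit. Neither the new distribution nor the fit improves the worst-case order on its own. We also obtain constants polynomial in the dimension, the width and the number of vertices, at the cost of a logarithm. Finally we treat general convex domains and noisy observations.

The proofs rest on a lower bound for the size of the set on which a shallow network is large. We take from Chen et al. (2021) the ideas of restricting the network to random lines, grouping similar neurons, and separating the crossing points of dissimilar ones. The three-neuron tent in our lower bounds also appears there. The new difficulty is the boundary. A neuron may be active only in a tiny cap of $D$, which a typical line misses, and several such neurons may nearly cancel. We obtain the sharp dependence on the depth of the cap, and this dictates the input distribution.

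Section 2 formulates the problem and states the convergence rates. Section 3 gives the geometric inequality behind them. Section 4 illustrates the rates and their limits on examples. The proofs are in Sections 5 and 6.

## 2 Maximization by Importance Sampling

Section 2.1 defines the networks and the method. Section 2.2 treats exact evaluations, and Section 2.3 treats noisy ones.

### 2.1 Networks and input distributions

Let $D\subset\mathbb R^d$ be a convex body, that is, a compact convex set with non-empty interior. Polytopes are assumed to be convex bodies. We write $|K|$ for volume, and
$$\|f\|_K=\sup_K|f|,\qquad \|f\|=\|f\|_D,\qquad \operatorname{osc}_Kf=\sup_Kf-\inf_Kf .$$

Lipschitz constants refer to the norm with unit ball $D-D$, which on $[0,1]^d$ is the maximum norm. An affine function $f$ is then 1-Lipschitz exactly when $\operatorname{osc}_Df\le1$.

A *cap* is a set $K=\{z\in D:f(z)\ge y\}$, where $f$ is affine and non-constant and $y<\max_Df$. Its *depth* is $\omega=\operatorname{osc}_Kf/\operatorname{osc}_Df\in(0,1]$. In particular, $D$ is a cap of depth one. If $v$ maximizes $f$, then $K\supset v+\omega(D-v)$, so $|K|\ge\omega^d|D|$.

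**Assumption 2.1** *The function $G$ is 1-Lipschitz on $D$ and has the form*
$$G=\ell+\sum_{j=1}^W w_j\,(f_j)_+,\tag{2.1}$$
*where $\ell,f_1,\dots,f_W$ are affine and the $w_j$ are real.*

Let $\mathcal S_W$ be the class of these functions, and put $y^*=\max_DG$. The Leaky ReLU with positive slopes $a_+\ne a_-$ is $a(t)=a_-t+(a_+-a_-)t_+$. Hence $\mathcal S_W$ contains every 1-Lipschitz Leaky ReLU network with one hidden layer of $W$ neurons. Other Lipschitz bounds follow by scaling. No separation or genericity of the neurons is assumed.

The error of a method returning $\hat y$ is
$$\sup_{G\in\mathcal S_W}\big(\mathbb E[(\hat y-y^*)^2]\big)^{1/2}.$$
Let $e_n$ be its infimum over all randomized, adaptive methods that evaluate $G$ at $n$ points of $D$. Let $e_n(\mu)$ be the infimum when the inputs $\zeta_1,\dots,\zeta_n$ are independent with law $\mu$. The estimator sees both inputs and outputs, and it may be biased.

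**Definition 2.1** *Let $D$ be a polytope with $V$ vertices.*

(i) *Fix a triangulation of $D$ and $\beta\in(0,1]$. The law $\mu_\beta$ selects a simplex with probability proportional to its volume, then draws the barycentric coordinates from the Dirichlet$(\beta,\dots,\beta)$ distribution. Thus $\mu_1$ is uniform on $D$.*

(ii) *For $n\ge2$, $\nu_n$ is the law of $v+n^{-U}(\zeta-v)$. Here $v$, $\zeta$ and $U$ are independent and uniform on the vertices, on $D$ and on $[0,1]$ respectively.*

Given an input law $\mu$, our estimator has three steps.

1. On each of the subsamples of Hanneke (2016), recalled in Section 5, choose a member of $\mathcal S_W$ that interpolates the data. Let $\tilde G$ be the pointwise median of these functions.
2. Draw $n^2$ further points from $\mu$, without evaluating $G$ there. Among the members of $\mathcal S_W$ that equal $G$ at $\zeta_1$, let $\hat G$ agree with $\tilde G$ at as many of these points as possible.
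3. Report $\hat y=\max_D\hat G$.

The median serves only to remove a logarithm. A single interpolant of all the data satisfies the same upper bounds with an extra factor $\log n$, by the bound of Blumer et al. (1989). We make no claim about the running time of these steps.

### 2.2 Performance with exact evaluations

Below, $c$, $C$ and the constants in $\asymp$ are positive and may depend on $D$, its triangulation, the width and $\beta$. The symbol $C_0$ denotes absolute constants. Sample sizes are at least 2.

**Theorem 2.1** *Let $D$ be a polytope, $W\ge3$ and $0<\beta\le1$. Then*
$$e_n(\mu_\beta)\asymp n^{-1/\max\{1,\beta d\}}\qquad\text{and}\qquad e_n\asymp n^{-1}.\tag{2.2}$$
*In particular, independent sampling from $\mu_{1/d}$ has the optimal order among all adaptive methods.*

The constants in (2.2) may grow quickly with $d$. The second law controls this growth.

**Theorem 2.2** *For every polytope with $V$ vertices and every $W\ge1$,*
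$$e_n(\nu_n)\le C_0\,(dW)^{17}\,\frac{V\log n}{n}.\tag{2.3}$$

The exponent 17 has not been optimized. The next theorem covers curved boundaries.

**Theorem 2.3** *For every convex body $D$, every $W\ge1$ and every $n$, there is a law $\mu$ such that*
$$e_n(\mu)\le C\begin{cases}n^{-1},&d\le2,\\ n^{-1}\log n,&d=3,\\ n^{-2/(d-1)},&d\ge4.\end{cases}\tag{2.4}$$
*If $D$ is a Euclidean ball, $d\ge4$ and $W\ge3$, then $e_n\asymp n^{-2/(d-1)}$.*

The lower bounds for adaptive methods come from counting caps.

**Proposition 2.1** *Let $W\ge3$. If $D$ has $P$ caps of depth $\omega$ with disjoint interiors, then*
$$e_n\ge\frac{\omega}{18}\min\Big\{1,\frac Pn\Big\}.\tag{2.5}$$

**Remark 2.1** The upper bounds are proved for $(\mathbb E\|\hat G-G\|^2)^{1/2}$, so they also give uniform recovery of $G$. They provide a good input as well, since a maximizer $\hat z$ of $\hat G$ satisfies $y^*-G(\hat z)\le2\|\hat G-G\|$.

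### 2.3 Performance for a conditional expectation

The motivating problem of Li and Abbas-Turki (2023) is to maximize $g(z)=\mathbb E[\phi(\mathcal X,z)]$. Suppose that $|\phi|\le1$ and that we observe $Y_j=\phi(\mathcal X_j,\zeta_j)$ for $j=1,\dots,m$, with a fresh independent copy $\mathcal X_j$ each time. In this subsection, $\hat G$ is the least-squares fit over
$$\mathcal F=\{G\in\mathcal S_W:\|G\|\le1\}.$$

**Theorem 2.4** *Let $D$ be a polytope with $V$ vertices, and put $\eta=\inf_{G\in\mathcal F}\|G-g\|$.*

(i) *With independent inputs of law $\mu_{1/d}$,*
$$(\mathbb E\|\hat G-g\|^2)^{1/2}\le C\big((\log m/m)^{1/3}+\eta^{2/3}\big).$$

(ii) *With independent inputs of law $\nu_m$, and $g\in\mathcal F$,*
$$(\mathbb E\|\hat G-g\|^2)^{1/2}\le C_0(dW)^{13}(V\log^2m/m)^{1/5}.$$

(iii) *Let $W\ge3$, and let the observations take values $\pm1$. Over $g\in\mathcal F$, the worst-case root-mean-square error of any estimator of $\max_Dg$ is at least:*

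- *$c\,m^{-1/3}$ for adaptive inputs;*
- *$c\,(\log m/m)^{1/3}$ for independent inputs with any common law;*
- *$c\,m^{-1/(d+2)}$ for independent uniform inputs.*

Part (iii) applies in particular to the proposal of Li and Abbas-Turki to fit several networks and report the largest of their sample maxima.

## 3 Level Sets of a Shallow Network

A general Lipschitz function of height $h$ can be supported on a set of volume of order $h^d$. The next theorem shows that a shallow network of bounded width must spread across a cap.

**Theorem 3.1** *Let $D$ be a convex body, $N\ge1$ and $\gamma=1/(100dN)$. Let $H\in\mathcal S_N$ satisfy $0<h:=\|H\|\le1$.*

(i) *There is a cap $K$ of depth $\omega\ge\gamma^4h$ such that*
$$\big|\{z\in K:|H(z)|\ge\gamma^{18}h\}\big|\ge\gamma^{d+16}\,\frac h\omega\,|K|.\tag{3.1}$$

(ii) *There is an extreme point $v$ of $D$ such that, for $\zeta$ uniform on $D$,*
$$\int_{\gamma^5h}^1\mathbb P\big(|H(v+t(\zeta-v))|\ge\gamma^{22}h^2\big)\,\frac{dt}t\ge\gamma^{15}h.\tag{3.2}$$

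The fraction $h/\omega$ is the one occupied by a slab of thickness $h$ across the middle of a cap of depth $\omega$. By (3.1), a good input density is at least a constant times $\omega/|K|$ on each cap $K$. On a polytope, $\mu_{1/d}$ has this property.

**Corollary 3.1** *Let $H$, $h$ and $\gamma$ be as in Theorem 3.1.*

(i) *On a polytope, $\mu_\beta(|H|\ge\gamma^{18}h)\ge c\,h^{\max\{1,\beta d\}}$.*

(ii) *On a polytope, $\nu_n(|H|\ge\gamma^{22}h^2)\ge\gamma^{15}h/(V\log n)$ whenever $h\ge\gamma^{-5}/n$.*

(iii) *For every integer $T\ge0$, there is a law $\pi_T$, depending only on $D$ and $T$, such that $\pi_T(H\ne0)\ge c\,h/Z_T$ whenever $h>\gamma^{-4}2^{-T}$. Here $Z_T=\sum_{i=0}^T2^{i(d-3)/2}$.*

## 4 Illustrations

**Example 4.1** On $[0,1]^d$, the $2^d$ corner caps $\{\|z-v\|_1\le1/2\}$ have depth $1/(2d)$ and disjoint interiors. For $W\ge3$ and $n\ge2^d$, it follows that
$$\frac1{36d}\cdot\frac{2^d}n\ \le\ e_n\ \le\ C_0(dW)^{17}\log n\cdot\frac{2^d}n .$$
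For small $\varepsilon$, accuracy $\varepsilon$ therefore costs $2^d/\varepsilon$ evaluations, up to factors polynomial in $d$, $W$ and $\log(1/\varepsilon)$. On the simplex and the $\ell_1$ ball, (2.3) makes the cost polynomial in $d$, $W$ and $1/\varepsilon$.

**Example 4.2** Importance sampling does not help the sample maximum in the worst case. The domain contains $2n$ disjoint $\ell_1$ balls of radius $\rho\asymp n^{-1/d}$. Under any input law, one of them, with centre $x$, has mass at most $1/(2n)$. For small $c$, the function $-c\|z-x\|_1$ belongs to $\mathcal S_d$. Its sample maximum has error at least $c\rho$ with probability at least $1/2$.

**Example 4.3** The restriction to one hidden layer is necessary, by the bump argument of Berner et al. (2023). The balls of Example 4.2 support the $2n$ functions $c(\rho-\|z-x\|_1)_+$. These are Leaky ReLU networks with hidden layers of widths $2d$ and 2. The proof of Proposition 2.1 shows that every method has error at least $c\rho/3$ on one of them or on the zero function.

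Conversely, a 1-Lipschitz function with maximizer $z^*$ is within $\varepsilon$ of its maximum on $z^*+\varepsilon(D-z^*)$. This set has relative volume $\varepsilon^d$, so the uniform sample maximum attains the order $n^{-1/d}$.

| Hidden layers | Domain | Methods allowed | Optimal order |
|---|---|---|---|
| one | polytope | uniform inputs, any estimator | $n^{-1/d}$ |
| one | polytope | any input law, sample maximum | $n^{-1/d}$ |
| one | polytope | all | $n^{-1}$ |
| one | ball, $d\ge4$ | all | $n^{-2/(d-1)}$ |
| two | convex body | all | $n^{-1/d}$ |

Table 1: Worst-case root-mean-square errors from exact evaluations, for 1-Lipschitz networks of fixed width at least $\max\{3,2d\}$.

We do not know whether the logarithms in (2.3) and (2.4) can be removed. Smooth activation functions are not covered by our proofs.

## 5 Appendix: Proofs in Section 2

### 5.1 Upper bounds

Let $\kappa$ bound the VC dimensions of two families: the sets $\{G\ne G'\}$ with $G,G'\in\mathcal S_W$, and the subgraphs of members of $\mathcal S_W$. We may take $\kappa=C_0(dW)^2$.

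To see this, absorb each $|w_j|$ into $f_j$. A function with $N=2W$ neurons is then described by $N$ signs and $p=(d+1)(N+1)$ real parameters. At $k$ given points, the values of the $f_j$ are $kN$ linear forms in these parameters. Once their signs are fixed, the values of the function are $k$ further linear forms. Since $k'$ linear forms on $\mathbb R^p$ have at most $(2k'+1)^p$ sign patterns, shattering requires
$$2^k\le2^N(2kN+1)^{2p}.$$
This gives $k\le C_0(dW)^2$. For subgraphs, apply the same count to $G(z)-y$ in dimension $d+1$.

All fits can be chosen measurably. The admissible parameters form a closed set, and we take the lexicographically first point of least norm.

**Lemma 5.1** *For every input law $\mu$ and every $G\in\mathcal S_W$, the estimator of Section 2.1 satisfies*
$$\mathbb E[\mu(\hat G\ne G)^2]\le C_0\kappa^2/n^2.$$

**Proof.** We use the main theorem of Hanneke (2016). It provides an odd number of subsets of $\{1,\dots,n\}$, depending only on $n$, with the following property. Take a class of VC dimension at most $\kappa$, a target in the class, and any rule returning a member consistent with its sample. Apply the rule to each subsample of $n$ independent, identically distributed labelled points. For every $\rho\in(0,1)$, the majority vote has error at most $C_0(\kappa+\log(1/\rho))/n$ with probability at least $1-\rho$.

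Fix $G$ and apply this to the sets $\{G'\ne G\}$, with the empty set as target. Wherever a majority of the interpolants equals $G$, so does their median. Integrating the tail bound gives
$$\mathbb E[\mu(\tilde G\ne G)^2]\le C_0\kappa^2/n^2.$$

Let $\mu'$ be the empirical law of the $n^2$ auxiliary points. Since $G$ is admissible in the second step,
$$\mu'(\hat G\ne G)\le\mu'(\hat G\ne\tilde G)+\mu'(\tilde G\ne G)\le2\mu'(\tilde G\ne G).$$
Conditionally on the data, $\mu'(\tilde G\ne G)$ has mean $\mu(\tilde G\ne G)$ and variance at most $n^{-2}$. The supremum of $|\mu'-\mu|$ over a class of VC dimension $\kappa$ has second moment at most $C_0\kappa/n^2$ (van der Vaart and Wellner (1996), Sections 2.6 and 2.14). These estimates prove the lemma. □

**Proof of the upper bounds in Theorems 2.1–2.3.** Put $H=(\hat G-G)/2\in\mathcal S_{2W}$ and $h=\|H\|$. Since $H(\zeta_1)=0$, we have $h\le1$. Also $|\hat y-y^*|\le2h$. With $N=2W$, the three parts of Corollary 3.1 give respectively
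$$h^{\max\{1,\beta d\}}\le C\mu_\beta(H\ne0),$$
$$h\le\gamma^{-5}/n+\gamma^{-15}V\log n\;\nu_n(H\ne0),$$
$$h\le C2^{-T}+CZ_T\,\pi_T(H\ne0).$$
Lemma 5.1 and Jensen's inequality turn the first two into the upper bounds in (2.2) and (2.3).

The third gives $(\mathbb Eh^2)^{1/2}\le C(2^{-T}+Z_T/n)$. For $d\le3$, choose $2^T\asymp n$. Then $Z_T$ is bounded if $d\le2$ and is $O(\log n)$ if $d=3$. For $d\ge4$, choose $2^T\asymp n^{2/(d-1)}$, so that $Z_T\le Cn^{(d-3)/(d-1)}$. This proves (2.4). □

**Proof of Theorem 2.4 (i) and (ii).** The class $\mathcal F$ is compact, so the fit exists. Indeed, merge neurons with the same hyperplane, and absorb into $\ell$ those whose hyperplane misses the interior of $D$. Each remaining $w_jf_j$ vanishes somewhere in $D$ and is the difference of two 1-Lipschitz affine pieces. Hence $\|w_jf_j\|\le2$, and all parameters can be taken in a compact set.

The least-squares bound for bounded observations (Györfi et al. (2002), Theorem 11.5) states that
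$$\mathbb E\int(\hat G-g)^2d\mu\le C_0\frac{\kappa\log m}m+2\inf_{G\in\mathcal F}\int(G-g)^2d\mu .$$
Choose $G_0\in\mathcal F$ with $\|G_0-g\|=\eta\le1$. Put $H=(\hat G-G_0)/2$ and $h=\|H\|\le1$. Then
$$\mathbb E\int H^2d\mu\le C_0(\kappa\log m/m+\eta^2).$$
By Corollary 3.1,
$$h^3\le C\int H^2d\mu_{1/d},\qquad h^5\le\frac{\gamma^{-5}}m+\gamma^{-59}V\log m\int H^2d\nu_m .$$
Take expectations, apply Jensen's inequality, and use $\|\hat G-g\|\le2h+\eta$. □

### 5.2 Lower bounds

We use Le Cam's two-point argument. Suppose that the law of the data under the zero function is within total variation $1/2$ of its law under a function, or a mixture of functions, with maximum $\varepsilon$. Since $\hat y^2+(\hat y-\varepsilon)^2\ge\varepsilon^2/2$, the two mean-square errors sum to at least $\varepsilon^2/4$. The worst-case root-mean-square error is then at least $\varepsilon/3$.

**Proof of Proposition 2.1.** Write each cap as $\{f\le\omega\}$, with $f$ affine and $f(D)=[0,1]$. Put $Q=\lceil2n/P\rceil$ and $\varepsilon=\omega/(2Q)$. The cap supports the tents
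$$G_i=\big(\varepsilon-|f-(2i-1)\varepsilon|\big)_+,\qquad i=1,\dots,Q.\tag{5.1}$$
They belong to $\mathcal S_3$, because $(\varepsilon-|t|)_+=(t+\varepsilon)_+-2t_++(t-\varepsilon)_+$.

In total there are at least $2n$ tents, and they are non-zero on disjoint sets. Run the method on the zero function. One of these sets is visited with probability at most $1/2$. When it is not visited, the run on the corresponding tent, with the same randomness, is identical. Thus $e_n\ge\varepsilon/3$, and $Q\le3\max\{1,n/P\}$ gives (2.5). □

**Proof of the lower bounds in Theorems 2.1 and 2.3.** Taking $P=\omega=1$ gives $e_n(\mu)\ge e_n\ge1/(18n)$.

Next, let $v$ be a vertex of the polytope. Let $f$ be affine, with $f(D)=[0,1]$, and vanishing on $D$ only at $v$. In each simplex of the triangulation, $f<\varepsilon$ forces the barycentric coordinates of all vertices other than $v$ to be at most $C\varepsilon$. Hence
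$$\mu_\beta(f<\varepsilon)\le C\varepsilon^{\beta d}.\tag{5.2}$$
For $\varepsilon=cn^{-1/(\beta d)}$, all evaluations of $(\varepsilon-f)_+$ vanish with probability at least $1/2$. This completes (2.2).

In the unit ball, a cap of depth $\omega$ lies within distance $2\sqrt\omega$ of its apex. Packing the sphere gives $n$ disjoint caps of depth $cn^{-2/(d-1)}$, and Proposition 2.1 applies. □

**Proof of Theorem 2.4 (iii).** Use the tents (5.1) with $\omega=1$ and $\varepsilon=1/(2Q)$, where $Q$ is chosen below. The Kullback–Leibler divergence from a fair sign to a sign of mean $x\in[0,1/2]$ is $-\frac12\log(1-x^2)\le x^2$.

For adaptive inputs, some tent receives at most $m/Q$ visits in expectation under $g=0$. By the chain rule, the divergence of the data is at most $m\varepsilon^2/Q$. With $Q=\lceil m^{1/3}\rceil$, this is at most $1/4$, and Pinsker's inequality gives the first bound.

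For independent inputs of law $\mu$, at least $Q/2$ tents satisfy $\mu(G_i\ne0)\le2/Q$. Their likelihood ratios $\Lambda_i=\prod_j(1+Y_jG_i(\zeta_j))$ satisfy
$$\mathbb E_0[\Lambda_i\Lambda_k]=\Big(1+\int G_iG_k\,d\mu\Big)^m,$$
which equals one for $i\ne k$. Their uniform mixture thus has $\chi^2$ divergence at most $(2/Q)\exp(m/(2Q^3))$. For $Q=\lceil2(m/\log m)^{1/3}\rceil$, this tends to zero uniformly in $\mu$. The second bound follows for large $m$, and the first bound covers the remaining $m$.

For uniform inputs, compare zero with the function $(\varepsilon-f)_+$ from (5.2). The divergence is at most $Cm\varepsilon^{d+2}$, which gives the third bound. □

## 6 Appendix: Proofs in Section 3

### 6.1 Proof of Theorem 3.1

We first record three standard facts.

**Lemma 6.1** *Let $X$ be uniform on a convex body $L\subset\mathbb R^d$, and let $f\not\equiv0$ be affine.*

(i) *If $f$ is non-constant, the density of $f(X)$ is at most $d/\operatorname{osc}_Lf$.*

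(ii) *For $s>0$, $\mathbb P(|f(X)|\le s\|f\|_L)\le4ds$.*

(iii) *If $B\supset x+\lambda(L-x)$, with $x\in L$ and $0<\lambda\le1$, then $\|f\|_B\ge(\lambda/2)\|f\|_L$.*

**Proof.** For (i), compare $|L|$ with the volume of the two cones over a section $\{f=y\}$ whose apexes minimize and maximize $f$. In (ii), we may assume that $s\le1/2$ and that the event is non-empty. Then $\operatorname{osc}_Lf\ge\|f\|_L/2$, and (i) applies. For (iii), use $\lambda f(z)=f(x+\lambda(z-x))-(1-\lambda)f(x)$. □

Write $H$ in the form (2.1), with at most $N$ neurons and all $f_j$ non-constant. We use $dN\gamma=1/100$ throughout, and $\zeta$ is uniform on $D$.

**Step 1: a base point.** Call an interior point $o$ of $D$ *good* if, for every $j$,
$$|f_j(o)|>\gamma\|f_j\|,\qquad\mathbb P(f_j(\zeta)\le f_j(o))\ge\gamma,\qquad\mathbb P(f_j(\zeta)\ge f_j(o))\ge\gamma.$$
A uniform point fails to be good with probability at most $N(4d\gamma+2\gamma)\le0.06$.

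Given a good $o$, use $f_+=f+(-f)_+$ and positive rescaling to rewrite $H$ as
$$H=\ell_o+\sum_jw_j(f_j)_+,\qquad f_j(o)=-\gamma,\quad\|f_j\|\le1,\quad\mathbb P(f_j(\zeta)\le-\gamma)\ge\gamma.\tag{6.1}$$
All the $f_j$ are negative on $o+\frac\gamma2(D-o)$, so $H=\ell_o$ there.

Suppose first that $\|\ell_o\|\ge h/2$ for every good $o$. Draw $o$ uniformly and independently of $\zeta$, and put $\xi=o+\frac\gamma2(\zeta-o)$. Given a good $o$, Lemma 6.1 (ii) and (iii) show that $|H(\xi)|\ge\gamma^2h/8$ with probability at least $0.96$. The unconditional probability is therefore at least $0.9$.

Conditioning on $\zeta$ shows that the density of $\xi$ is at most $(1-\gamma/2)^{-d}/|D|\le1.01/|D|$. Hence
$$|\{z\in D:|H(z)|\ge\gamma^3h\}|\ge|D|/2.$$
This proves (i) with $K=D$. For any extreme point $v$ and any $t\in[1-\gamma,1]$, the set $v+t(D-v)$ omits at most a fraction $0.01$ of $D$. The integral in (3.2) is thus at least $0.49\gamma$, which proves (ii).

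In the remaining case, we fix a good $o$ such that $\|\sum_jw_j(f_j)_+\|\ge h/2$ in (6.1).

**Step 2: a cluster of neurons that does not cancel.** Put $p_j=(f_j)_+$, $p_0=0$ and $w(A)=\sum_{j\in A}w_j$. Take a minimum spanning tree on the indices, with edge lengths $\|p_j-p_k\|$, and root it at 0. For an edge $e$, let $A_e$ be the set of indices that it separates from the root. Telescoping gives
$$\sum_jw_jp_j=\sum_ew(A_e)\,(p_{\mathrm{child}(e)}-p_{\mathrm{parent}(e)}).$$
Some edge $e$, of length $R>0$, therefore satisfies $|w(A_e)|R\ge h/(2N)$. By minimality of the tree, $\|p_j-p_k\|\ge R$ whenever $j\in A_e$ and $k\notin A_e$. This includes $k=0$.

Put $r=\gamma^3R$, and join two indices of $A_e$ when their distance is less than $r$. Some connected component $J$ has $M:=|w(J)|\ge|w(A_e)|/N$. Relabel so that $1\in J$. Let $v$ be an extreme point of $D$ maximizing $f_1$, and put $\delta=f_1(v)=\|p_1\|\in[R,1]$. Then
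$$Mr\ge\gamma^5h,\qquad r\le\gamma^3\delta,\tag{6.2}$$
and, for $j\in J$ and $k\notin J$,
$$\|p_j-p_k\|\ge r,\qquad\|p_j-p_1\|\le Nr\le\varepsilon_0:=\gamma^2\delta/100.\tag{6.3}$$
In particular, $|f_j-f_1|\le\varepsilon_0$ wherever $f_1\ge\delta/2$ in $D$, for every $j\in J$.

Define the cap
$$K=\{z\in D:f_1(z)\ge-4d\delta\}.$$
Since $\operatorname{osc}_Df_1\le2$, its depth satisfies $\omega\ge\delta$, and $K\supset v+\delta(D-v)$.

**Step 3: the cluster seen from $v$.** When $f_k(v)\ne0$, put $u_k=1-f_k/f_k(v)$, so that
$$f_k(v+t(z-v))=f_k(v)\,(1-t\,u_k(z)).\tag{6.4}$$

Let $j\in J$, and let $z\in D$ satisfy $u_1(z)\ge1$. The segment $[v,z]$ contains a point $z'$ with $f_1(z')=\delta/2$. By (6.4), $u_j(z)/u_1(z)=2(1-f_j(z')/f_j(v))$. The values $f_j(v)$ and $f_j(z')$ are within $\varepsilon_0$ of $\delta$ and $\delta/2$, so
$$|u_j(z)/u_1(z)-1|\le6\varepsilon_0/\delta\le\gamma^2.\tag{6.5}$$

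We next claim that
$$\|u_j-u_k\|_K\ge\gamma^2r/\delta\qquad\text{for }j\in J,\ k\notin J,\ f_k(v)\ne0.\tag{6.6}$$
Suppose instead that $\sigma:=\|u_j-u_k\|_K<\gamma^2r/\delta\le\gamma^5$. Put $s=f_j(v)/f_k(v)$ and $\tilde f=sf_k$. Then
$$\|\tilde f-f_j\|_K=f_j(v)\sigma\le2\delta\sigma.$$
Lemma 6.1 (iii) gives $\|\tilde f-f_j\|\le4\sigma$. Evaluating at $o$ yields $|s-1|\le4\sigma/\gamma\le1/2$.

Both $f_j$ and $\tilde f$ are negative on $D\setminus K$. Indeed, for $z\in D\setminus K$, the segment $[v,z]$ contains $z'$ as above and $z''=v+4(z'-v)$. We have $f_1(z'')=-\delta$, so $z''\in K$ and
$$f_j(z'')=4f_j(z')-3f_j(v)\le-\delta+7\varepsilon_0,\qquad\tilde f(z'')\le-\delta+7\varepsilon_0+2\delta\sigma<0.$$
Both functions are positive at $v$ and negative at $z''$, hence negative at $z$.

It follows that $\|\tilde f_+-p_j\|\le2\delta\sigma$ and $\|\tilde f_+\|\le2\delta$. Since $p_k=\tilde f_+/s$,
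$$\|p_j-p_k\|\le2\delta\sigma+2\delta\,|1/s-1|\le17\delta\sigma/\gamma<17\gamma r<r.$$
This contradicts (6.3) and proves (6.6).

**Step 4: a random segment.** We prove both parts of the theorem together. Let $(L,\theta)$ be either $(K,1)$ or $(D,\delta)$. In both cases,
$$L\supset K,\qquad L\supset v+(\delta/\theta)(D-v),\qquad\operatorname{osc}_Lf_1\le5d\delta/\theta.$$
Put $q=\sum_{j\in J}w_jf_j$. Since $|q(o)|=\gamma M$, Lemma 6.1 (iii) gives $\|q\|_L\ge\gamma M\delta/(2\theta)$.

Let $X$ be uniform on $L$. Then $\mathbb P(f_1(X)\le-\gamma\delta)\ge\gamma$. If $L=D$, this follows from (6.1). Otherwise $\operatorname{osc}_Lf_1=(4d+1)\delta$, and Lemma 6.1 (i) gives $\mathbb P(f_1(X)\ge-\delta)\le1/2$.

Apply Lemma 6.1 (ii), with $s=\gamma^3$, to $q$ and to the functions in (6.6). There are at most $N^2$ of them, and $4dN^2\gamma^3\le\gamma/2$. With probability at least $\gamma/2$, we therefore have
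$$u_1(X)\ge1+\gamma,\qquad|q(X)|\ge\frac{\gamma^4M\delta}{2\theta},\qquad|u_j(X)-u_k(X)|\ge\frac{\gamma^5r}\delta\tag{6.7}$$
for all the pairs in (6.6). Discarding a null set, we also assume that $X$ is interior to $D$ and that no $f_k(X)$ is zero.

Fix such an $X$, and put
$$x_t=v+t(X-v),\qquad\tau=1/u_1(X),\qquad\Delta=\gamma^6r\tau^2/\delta.$$
Then
$$20\gamma\theta\le\frac\theta{5d}\le\tau\le\frac1{1+\gamma},\qquad\Delta\le\gamma^9\tau.\tag{6.8}$$

For $j\in J$, the function $f_j(x_t)$ changes from positive to negative at $t_j=1/u_j(X)$. By (6.5), $|t_j-\tau|\le2\gamma^2\tau$. Hence
$$\mathcal U:=\bigcup_{j\in J}(t_j-\Delta,t_j+\Delta)\subset[\tau/2,\min\{1,2\tau\}].$$

No $f_k(x_t)$ with $k\notin J$ vanishes on $\mathcal U$. If $f_k(v)=0$, this holds because $f_k(x_t)=tf_k(X)$. Otherwise, a zero $t$ within $\Delta$ of $t_j$ would give
$$|u_j(X)-u_k(X)|=\frac{|t-t_j|}{t\,t_j}\le\frac{4\gamma^6r}\delta,$$
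contrary to (6.7).

**Step 5: crossing the cluster.** Each component of $\mathcal U$ begins with an open interval $I^-$ and ends with an open interval $I^+$, both of length $\Delta$, on which no $f_k(x_t)$ vanishes. For any such interval $I$, put
$$\ell_I=\ell_o+\sum_{k:\ f_k(x_t)>0\text{ on }I}w_kf_k.$$
This affine function equals $H$ in a neighbourhood of $x_t$, for each $t\in I$.

Each neuron in $J$ switches off in exactly one component. The other neurons keep their signs within each component. Consequently, as an identity of affine functions on $\mathbb R^d$,
$$q=\sum_{\text{components}}(\ell_{I^-}-\ell_{I^+}).\tag{6.9}$$
The right side involves at most $2N$ functions $\ell_I$. We evaluate this identity at two points.

First evaluate it at $o$. Each $\ell_I$ agrees with $H$ on an open set, so it is 1-Lipschitz and $\|\ell_I\|\le h+1\le2$. Thus $\gamma M\le4N\le1/\gamma$, and (6.2) gives
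$$r\ge\gamma^7h,\qquad\omega\ge\delta\ge\gamma^4h.\tag{6.10}$$

Next evaluate it at $X$. By (6.7), some interval $I$ satisfies
$$|\ell_I(X)|\ge\frac{|q(X)|}{2N}\ge\frac{25\gamma^5M\delta}\theta.$$
The function $\psi(t)=\ell_I(x_t)$ is affine on $[0,1]$. Lemma 6.1 (iii) in dimension one gives $\|\psi\|_I\ge\frac\Delta2|\psi(1)|$. Moreover, $|\psi|\ge\frac12\|\psi\|_I$ on a subinterval $I'\subset I$ of length $\Delta/4$. For $t\in I'$, (6.2) and (6.8) yield
$$|H(x_t)|\ge\frac\Delta4\cdot\frac{25\gamma^5M\delta}\theta\ge\frac{\gamma^{11}Mr\tau^2}\theta\ge\gamma^{18}\theta h.$$
By (6.8) and (6.10), we also have $I'\subset[\gamma\theta,1]$ and
$$\int_{I'}\frac{dt}t\ge\frac\Delta{8\tau}\ge\frac{2\gamma^{14}\theta h}\delta.$$

These conclusions hold with probability at least $\gamma/2$. Fubini's theorem gives
$$\int_{\gamma\theta}^1\mathbb P\big(|H(x_t)|\ge\gamma^{18}\theta h\big)\frac{dt}t\ge\frac{\gamma^{15}\theta h}\delta.\tag{6.11}$$

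For $(L,\theta)=(D,\delta)$, inequalities (6.10) and (6.11) prove (ii).

For $(L,\theta)=(K,1)$, the point $x_t$ lies in $K$ and has density at most $\gamma^{-d}/|K|$ when $t\ge\gamma$. Also $\int_\gamma^1dt/t\le1/\gamma$. By (6.11), the set in (3.1) has volume at least $\gamma^{d+16}(h/\delta)|K|$. Together with (6.10), this proves (i). □

### 6.2 Proof of Corollary 3.1

(i) Let $K$ be any cap. Let $z\in K$ be interior to a simplex of the triangulation, with barycentric coordinates $\lambda_0,\dots,\lambda_d$, of which $\lambda_0$ is the largest. The conditions $|\lambda_k'-\lambda_k|\le\lambda_k/d$, for $k=1,\dots,d$, define a parallelepiped inside that simplex. It is symmetric about $z$, so at least half of it lies in $K$. Hence $|K|\ge c\prod_{k=0}^d\lambda_k$.

The density of $\mu_\beta$ at $z$ is a constant times $\prod_k\lambda_k^{\beta-1}$. Since $\beta\le1$, it is at least $c|K|^{\beta-1}$. For the cap of Theorem 3.1 (i), we obtain
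$$\mu_\beta(|H|\ge\gamma^{18}h)\ge c\,|K|^\beta h/\omega\ge c\,\omega^{\beta d-1}h.$$
The claim follows from $\gamma^4h\le\omega\le1$.

(ii) The variable $n^{-U}$ has density $1/(t\log n)$ on $[1/n,1]$. The vertex in (3.2) is selected with probability $1/V$. The claim follows from (3.2).

(iii) We use the width-based economic cap covering lemma of Arya et al. (2017), which gives the following. After an affine normalization of $D$, for every sufficiently small $s>0$, there are at most $Cs^{-(d-1)/2}$ caps such that every cap $K$ of Euclidean width $s$ lies in one of them whose volume is at most $C|K|$.

Our statements are affine invariant. Euclidean width and depth are comparable up to constants, and deepening a cap by a factor $a\ge1$ multiplies its volume by at most $a^d$. So for each $i\ge0$ there is a family $\mathcal C_i$ of at most $C2^{i(d-1)/2}$ caps with this property: every cap $K$ of depth in $(2^{-i-1},2^{-i}]$ lies in some $K'\in\mathcal C_i$ with $|K'|\le C|K|$. For the finitely many $i$ not covered by the lemma, take $\mathcal C_i=\{D\}$.

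Let $\pi_T$ be the probability law proportional to
$$\sum_{i=0}^T2^{-i}\sum_{K'\in\mathcal C_i}\mathrm{Uniform}(K').$$
The total mass before normalization is at most $CZ_T$. If $h>\gamma^{-4}2^{-T}$, the cap of Theorem 3.1 (i) has depth $\omega\in(2^{-i-1},2^{-i}]$ for some $i\le T$. Therefore
$$\pi_T(H\ne0)\ge\frac c{Z_T}\,2^{-i}\,\frac h\omega\ge\frac{c\,h}{Z_T}.\qquad\square$$
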